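\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{a4wide}

\newcommand{\kmin}{\underline{k}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\af}{\alpha_f}
\newcommand{\ap}{\alpha_p}

\newtheorem{proposition}{Proposition}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the optimality of the Neumann-Neumann weights\\[3pt]
for the Stokes-Darcy problem}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

\noindent\textbf{Abstract}
Discacciati and Robinson gave explicit weights that minimize, over a band of
frequencies, the reduction factor of a Neumann-Neumann method for the
Stokes-Darcy problem on two half-planes with constant coefficients and diagonal
permeability. Their result is proved here by completing one square and checking
the sign of an affine function at three points. The argument also gives the
value of the minimum, and it shows that no other pair of real weights attains it
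unless the band is a single point.

\section{Introduction and problem setting}\label{sect:setting}

The Stokes-Darcy problem \cite{DMQ,LSY} describes a fluid that occupies a region
$\Omega_f$ and filters through an interface $\Gamma$ into a porous medium
$\Omega_p$. Let $\mu_f>0$ be the dimensionless viscosity, $\boldsymbol{\eta}_p$
the permeability tensor, and
$\mathbf{T}(\mathbf{u},p)=\mu_f(\nabla\mathbf{u}+(\nabla\mathbf{u})^T)-p\boldsymbol{I}$
the stress. The fluid velocity $\mathbf{u}_f$ and the pressures $p_f$, $p_p$ satisfy
\begin{align}
-\nabla\cdot\mathbf{T}(\mathbf{u}_f,p_f)=\mathbf{f}_f\,,\qquad
\nabla\cdot\mathbf{u}_f&=0 &&\mbox{in }\Omega_f\,,\label{eq:stokes}\\
-\nabla\cdot(\boldsymbol{\eta}_p\nabla p_p)&=f_p &&\mbox{in }\Omega_p\,.\label{eq:darcy}
\end{align}
If $\mathbf{n}$ is the unit normal directed from $\Omega_f$ into $\Omega_p$,
conservation of mass and balance of normal forces require
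\begin{equation}\label{eq:coupling}
\mathbf{u}_f\cdot\mathbf{n}=-(\boldsymbol{\eta}_p\nabla p_p)\cdot\mathbf{n}\,,\qquad
-\mathbf{n}\cdot\mathbf{T}(\mathbf{u}_f,p_f)\mathbf{n}=p_p\qquad\mbox{on }\Gamma\,.
\end{equation}
The tangential components obey the Beavers-Joseph-Saffman law with a friction
coefficient $\xi_f\geq0$:
\begin{equation}\label{eq:bjs}
-(\mathbf{T}(\mathbf{u}_f,p_f)\mathbf{n})_\tau=\xi_f(\mathbf{u}_f)_\tau
\qquad\mbox{on }\Gamma\,.
\end{equation}

Iterations that split this problem along $\Gamma$ include Dirichlet-Neumann
methods \cite{DQ} and Robin-Robin methods \cite{DQV}, whose parameters have been
optimized by Fourier analysis in \cite{DGG,DV,SDR}. The choice of
Neumann-Neumann weights for diffusion problems with coefficient jumps is
discussed, e.g., in \cite{NX}. For the Stokes-Darcy problem, Discacciati and
Robinson \cite{DR} proposed a Neumann-Neumann method with two weights. Their main
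result \cite[Proposition~1.1]{DR} solves the min-max problem for these weights in
a half-plane model. Its proof, the only one we know of, locates the stationary
point of the reduction factor, separates two cases according to the sign at that
point, computes the zeros, and solves two equioscillation equations. The
comparison of the resulting weights with all other pairs is left implicit.

In this note, we prove the whole of that result, in the same model, without these
steps. One identity displays the reduction factor for the weights of \cite{DR} as
a multiple of $1-2z^2$, with $z$ running through $[-1,1]$. Any pair that does at
least as well is then seen to be the same pair. We also derive the reduction
factor itself, so that no outside result is needed.

The method, the weights, their expansions and the three extremal frequencies are
due to \cite{DR}. Comparing signs at alternation points is the classical idea of
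Chebyshev and de la Vall\'ee Poussin (see \cite[Ch.~3]{Cheney}), and a closely
related extremal problem arises for linear starting approximations to the square
root (see, e.g., \cite{SF}). Our contribution is the short proof.

\section{The Neumann-Neumann method and its optimal weights}

The method of \cite{DR} iterates on the normal velocity $\lambda$ on $\Gamma$.
Given weights $\af,\ap$ and an iterate $\lambda^{(m)}$, it performs the following
steps, where the iteration index is omitted from the local solutions.
\begin{enumerate}
\item Solve \eqref{eq:stokes}, \eqref{eq:bjs} for $(\mathbf{u}_f,p_f)$ and
\eqref{eq:darcy} for $p_p$, with
\begin{equation}\label{eq:nn1}
\mathbf{u}_f\cdot\mathbf{n}=\lambda^{(m)}\,,\qquad
-(\boldsymbol{\eta}_p\nabla p_p)\cdot\mathbf{n}=\lambda^{(m)}\qquad\mbox{on }\Gamma\,.
\end{equation}
\item Form the residual of the force balance,
\begin{equation}\label{eq:nn2}
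\sigma^{(m)}=-\mathbf{n}\cdot\mathbf{T}(\mathbf{u}_f,p_f)\mathbf{n}-p_p
\qquad\mbox{on }\Gamma\,.
\end{equation}
\item With zero forcing, solve \eqref{eq:stokes}, \eqref{eq:bjs} for
$(\mathbf{v}_f,q_f)$ and \eqref{eq:darcy} for $q_p$, with
\begin{equation}\label{eq:nn3}
-\mathbf{n}\cdot\mathbf{T}(\mathbf{v}_f,q_f)\mathbf{n}=\sigma^{(m)}\,,\qquad
q_p=\sigma^{(m)}\qquad\mbox{on }\Gamma\,.
\end{equation}
\item Update
\begin{equation}\label{eq:nn4}
\lambda^{(m+1)}=\lambda^{(m)}-\af\,\mathbf{v}_f\cdot\mathbf{n}
-\ap\,(\boldsymbol{\eta}_p\nabla q_p)\cdot\mathbf{n}\qquad\mbox{on }\Gamma\,.
\end{equation}
\end{enumerate}

\subsection{Reduction factor and solution of the min-max problem}

As in \cite{DR}, we take $\Omega_f=\{x<0\}$ and $\Omega_p=\{x>0\}$ in the
$(x,y)$-plane, so that $\mathbf{n}=(1,0)$. All coefficients are constant, and
$\boldsymbol{\eta}_p=\mathrm{diag}(\eta_1,\eta_2)$ with $\eta_1,\eta_2>0$. We put
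\[
\eta_p=\sqrt{\eta_1\eta_2}\,,\qquad c=2\mu_f\eta_p\,.
\]
The errors satisfy \eqref{eq:nn1}--\eqref{eq:nn4} with $\mathbf{f}_f=\mathbf{0}$
and $f_p=0$. We write $\widehat{w}(x,k)=\int_{\mathbb{R}}e^{-iky}w(x,y)\,dy$ and,
for each frequency $k\neq0$, consider solutions that stay bounded as
$|x|\to\infty$. The first statement is \cite[Proposition~1]{DR}.

\begin{proposition}\label{prop:factor}
In this setting,
$\widehat{\lambda}^{(m+1)}=\rho(\af,\ap,k)\,\widehat{\lambda}^{(m)}$ for every $m$
and every $k\neq0$, where
\begin{equation}\label{eq:rho}
\rho(\af,\ap,k)=1-(1+ck^2)\Big(\ap+\frac{\af}{ck^2}\Big)\,.
\end{equation}
\end{proposition}

\noindent\emph{Proof.}
Let $\mathbf{u}=(u_1,u_2)$ and $p$ solve the Stokes equations
$\mu_f\Delta\mathbf{u}=\nabla p$, $\nabla\cdot\mathbf{u}=0$. Then $p$ is harmonic,
and so is $w=2\mu_fu_1-xp$, because $\Delta(xp)=2\partial_xp$. (This is the device
behind the Papkovich-Neuber representation.) By boundedness, $\widehat{p}$ and
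$\widehat{w}$ are multiples of $e^{|k|x}$, and the relation
$\partial_x\widehat{w}=|k|\widehat{w}$ at $x=0$ reads
\begin{equation}\label{eq:sf}
\widehat{p}-2\mu_f\partial_x\widehat{u}_1=-s_f\,\widehat{u}_1\,,\qquad s_f=2\mu_f|k|\,.
\end{equation}
The left-hand side is the transform of
$-\mathbf{n}\cdot\mathbf{T}(\mathbf{u},p)\mathbf{n}$. Likewise, the transform of a
Darcy solution $q$ is a multiple of $e^{-\sqrt{\eta_2/\eta_1}\,|k|x}$, whence
\begin{equation}\label{eq:sp}
\widehat{q}=-s_p\,\eta_1\partial_x\widehat{q}\,,\qquad s_p=(\eta_p|k|)^{-1}\,.
\end{equation}
All four local problems are solvable: for the two Stokes problems, take a
suitable multiple of
$(\widehat{u}_1,\widehat{u}_2,\widehat{p})=(1-|k|x,\,-ikx,\,-s_f)\,e^{|k|x}$, for
which both sides of \eqref{eq:bjs} vanish.

By \eqref{eq:sf} and \eqref{eq:sp}, steps 1 and 2 give
$\widehat{\sigma}^{(m)}=-(s_f+s_p)\widehat{\lambda}^{(m)}$, and steps 3 and 4 give
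$\widehat{\lambda}^{(m+1)}=\widehat{\lambda}^{(m)}+(\af/s_f+\ap/s_p)\,\widehat{\sigma}^{(m)}$.
Since $s_f/s_p=ck^2$, this is \eqref{eq:rho}. $\Box$

\medskip

As $\rho$ is even in $k$, the best weights for a band $\kmin\leq|k|\leq\kmax$ are
those that solve
\begin{equation}\label{eq:minmax}
\min_{\af,\ap>0}\ \max_{k\in[\kmin,\kmax]}|\rho(\af,\ap,k)|\,.
\end{equation}
For an interface of length $L$ and a mesh of size $h<L$, one takes $\kmin=\pi/L$
and $\kmax=\pi/h$. The next statement contains the main result of \cite{DR}.

\begin{proposition}\label{prop:main}
Let $0<\kmin<\kmax$ and $D=1+(c\,\kmin\,\kmax)^2+\frac{c}{2}(\kmin+\kmax)^2$. The
unique solution of \eqref{eq:minmax}, even among all real pairs, is
\begin{equation}\label{eq:weights}
\af^{NN}=\frac{(c\,\kmin\,\kmax)^2}{D}\,,\qquad \ap^{NN}=\frac{1}{D}\,,
\end{equation}
and
\begin{equation}\label{eq:R}
\max_{k\in[\kmin,\kmax]}|\rho(\af^{NN},\ap^{NN},k)|
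=R:=\frac{c\,(\kmax-\kmin)^2}{2D}<1\,.
\end{equation}
If $\kmin=\pi/L$ and $\kmax=\pi/h$, with $L$, $\mu_f$, $\eta_p$ fixed and
$C_{NN}=(4\pi^2\mu_f\eta_p+L^2)^{-1}$, then, as $h\to0$,
\begin{align*}
\af^{NN}&=4\pi^2\mu_f\eta_p\,C_{NN}\,(1-2LC_{NN}\,h)+O(h^2)\,,\\
\ap^{NN}&=L^2(\pi^2\mu_f\eta_p)^{-1}C_{NN}\,h^2+O(h^3)\,,\\
\rho(\af^{NN},\ap^{NN},\kmax)&=-L^2C_{NN}+(8\pi^2\mu_f\eta_pL+4L^3)\,C_{NN}^2\,h+O(h^2)\,.
\end{align*}
\end{proposition}

\noindent\emph{Proof.}
Write $\rho^{NN}(k)=\rho(\af^{NN},\ap^{NN},k)$. Inserting \eqref{eq:weights} into
\eqref{eq:rho} and completing the square,
\begin{equation}\label{eq:square}
\rho^{NN}(k)=\frac{c}{D}\left(\frac{(\kmin+\kmax)^2}{2}-k^2-\frac{(\kmin\,\kmax)^2}{k^2}\right)
=R\,(1-2z^2)\,,\qquad z=\frac{k-\kmin\,\kmax/k}{\kmax-\kmin}\,.
\end{equation}
On $[\kmin,\kmax]$, $z$ increases from $-1$ to $1$ and vanishes at
$k^*=(\kmin\,\kmax)^{1/2}$. Hence $|\rho^{NN}|\leq R$, with $\rho^{NN}=-R$ at both
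endpoints and $\rho^{NN}(k^*)=R$. Also $R<1$, because
$2D>c(\kmin+\kmax)^2$. This proves \eqref{eq:R}.

Suppose that a real pair $(\af,\ap)$ satisfies $|\rho(\af,\ap,k)|\leq R$ on
$[\kmin,\kmax]$. Then the difference
\[
\rho^{NN}(k)-\rho(\af,\ap,k)
=\frac{1+ck^2}{ck^2}\,\Big[(\ap-\ap^{NN})\,ck^2+(\af-\af^{NN})\Big]
\]
is $\leq0$ at both endpoints and $\geq0$ at $k^*$, and the same holds for the
bracket, which is affine in $k^2$. An affine function that is $\leq0$ at both ends
of an interval and $\geq0$ at an interior point vanishes identically. Thus
$(\af,\ap)=(\af^{NN},\ap^{NN})$, which proves optimality and uniqueness.

For the expansions, let $\gamma=\pi^2\mu_f\eta_p$ and
$N=L^2h^2D=4\gamma^2+\gamma(L+h)^2+L^2h^2$, so that
\begin{equation}\label{eq:exact}
\af^{NN}=\frac{4\gamma^2}{N}\,,\qquad \ap^{NN}=\frac{L^2h^2}{N}\,,\qquad
\rho^{NN}(\kmax)=-R=-\frac{\gamma\,(L-h)^2}{N}\,.
\end{equation}
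Substitute $1/N=\gamma^{-1}C_{NN}(1-2LC_{NN}h)+O(h^2)$. In the last quotient, the
coefficient of $h$ is $2LC_{NN}+2L^3C_{NN}^2=(8\gamma L+4L^3)\,C_{NN}^2$. $\Box$

\medskip

In the degenerate case $\kmin=\kmax$, the first equality in \eqref{eq:square}
gives $\rho^{NN}(\kmin)=0$, so the weights \eqref{eq:weights} remain optimal,
although they are no longer unique.

\section{Numerical values}

Finite element experiments with the method can be found in \cite{DR}. Here we only
evaluate \eqref{eq:weights} and \eqref{eq:R} for three of the parameter sets used
there: \emph{(a)} $\mu_f=10$, $\eta_p=4\times10^{-10}$; \emph{(b)} $\mu_f=1$,
$\eta_p=4\times10^{-7}$; \emph{(c)} $\mu_f=10$, $\eta_p=4\times10^{-9}$. We take
$L=0.5$ and let $h$ be the distance between interface nodes on the coarsest and
the finest mesh of \cite{DR}, which have 11 and 81 such nodes. The weights in
Table~\ref{table:values} agree with those in \cite[Table~1]{DR}.

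\begin{table}[bht]
\caption{Optimal weights and value $R$ of the min-max problem
\eqref{eq:minmax}.}\label{table:values}
\begin{center}
\begin{tabular}{cclcl}
Case & $h$ & \multicolumn{1}{c}{$\af^{NN}$} & $\ap^{NN}$ & \multicolumn{1}{c}{$R$}\\
\hline
(a) & $L/10$ & $9.97\times10^{-12}$ & $1.000$ & $1.28\times10^{-5}$\\
    & $L/80$ & $6.38\times10^{-10}$ & $0.999$ & $9.85\times10^{-4}$\\
\hline
(b) & $L/10$ & $9.96\times10^{-8}$ & $0.998$ & $1.28\times10^{-3}$\\
    & $L/80$ & $5.78\times10^{-6}$ & $0.906$ & $8.93\times10^{-2}$\\
\hline
(c) & $L/10$ & $9.97\times10^{-10}$ & $1.000$ & $1.28\times10^{-4}$\\
    & $L/80$ & $6.32\times10^{-8}$ & $0.990$ & $9.75\times10^{-3}$\\
\hline
\end{tabular}
\end{center}
\end{table}

The small values of $R$ are consistent with the low iteration counts reported in
\cite{DR}, although Proposition~\ref{prop:main} concerns only the half-plane
model. Under refinement, \eqref{eq:exact} shows that $R$ increases to the limit
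$L^2C_{NN}<1$. This bound is independent of $h$, but it approaches $1$ as
$\mu_f\eta_p\to0$.

\end{document}
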